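# Instance-Dependent Regret of Kernelized Bandits on a Ridge of Maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized bandits on $[0,1]^d$ with a Matérn kernel of smoothness $\nu>2$, for objectives whose maximizers form an $m$-dimensional ridge with quadratic decay across it. Shekhar and Javidi (2022) gave an instance-dependent lower bound for algorithms with worst-case regret $n^a$. Their argument is trivial on ridges, but their packing-number formula suggests the exponent $(1-a)(1+m/\nu)$. We show that this is not a lower bound, and we determine the correct exponents. On each smooth ridge, the best exponent that such an algorithm can have is $(1-a)(1+\frac{m}{2\nu-2})$. An algorithm that must serve all ridges faces a second lower bound: its worst-case guarantee forces it to query along the whole ridge, so it has to learn the ridge's shape. We construct one algorithm that matches the resulting exponent. In particular, a minimax near-optimal algorithm can have regret $O(n^{\max\{2/3,\ \nu/(2\nu-2)\}})$ on all ridge functions in every dimension. No smaller dimension-free exponent is possible, whereas the packing exponent can be arbitrarily close to one.

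## 1 Introduction

An agent wants to maximize an unknown function $f$ on $\mathcal X=[0,1]^d$ from $n$ noisy evaluations. It knows that $f$ belongs to $\mathcal H(M)$, the ball of radius $M$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu$. An algorithm $\mathcal A$ that queries $x_1,\dots,x_n$ has expected cumulative regret
$$\mathcal R_n(\mathcal A,f)=\mathbb E\sum_{t=1}^n\Delta_f(x_t),\qquad \Delta_f(x)=f^*-f(x),\qquad f^*=\max_{\mathcal X}f .$$
The minimax regret is $n^{a^*+o(1)}$, where $a^*=(\nu+d)/(2\nu+d)$.

Shekhar and Javidi (2022) asked what a worst-case guarantee of order $n^a$ costs on a particular function. Their answer is the lower bound $\underline{\mathcal C}_f(n^{a-1})$, where
$$\underline{\mathcal C}_f(\varepsilon)\asymp\sum_{k\ge0}\frac{m_k}{2^k\varepsilon}.$$
Here $m_k$ is the packing number of the annulus $\{2^k\varepsilon\le\Delta_f<2^{k+1}\varepsilon\}$ at a radius of order $(2^k\varepsilon)^{1/\nu}$. The proof needs the packing balls to lie inside the annuli, and their Remark 3 notes that the bound is trivial when no such ball fits.

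This happens for every quadratic maximum once $\nu>2$. We study the case in which the maximizers are also non-isolated, as they are when some variables are irrelevant or the objective has a continuous symmetry.

Section 1.1 summarizes the results, and Section 1.2 discusses earlier work. Section 2 sets up the problem. Section 3 contains the lower bounds and Section 4 the matching algorithm. The proofs are in the appendices.

### 1.1 Overview of Results

Suppose that $\nu>2$, that the maximizers form a ridge of dimension $1\le m\le d-1$, and that $f$ decays quadratically across it. The annulus at level $\varepsilon$ has thickness of order $\sqrt\varepsilon\ll\varepsilon^{1/\nu}$. It contains no ball of the required radius, although its ordinary packing number is of order $\varepsilon^{-m/\nu}$. If the containment requirement were only technical, the regret exponent would be at least
$$\alpha_{\rm pack}=(1-a)\Big(1+\frac m\nu\Big).$$
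The true exponents are
$$\alpha_1=(1-a)\Big(1+\frac{m}{2\nu-2}\Big),\qquad
\alpha_2=(1-a)\Big(2+\frac m\nu\Big)\frac{2\nu+2m-2}{4\nu+3m-4},\qquad
\alpha^*=\max\{\tfrac12,\alpha_1,\alpha_2\}.\tag{1}$$
Both $\alpha_1$ and $\alpha_2$ are strictly smaller than $\alpha_{\rm pack}$.

The first question is: *how small can the regret on one given ridge be, under a worst-case guarantee?*

**Main Result 1.** *Let $f$ have a smooth ridge and norm less than $M$. Among algorithms with worst-case regret $n^{a+o(1)}$, the smallest possible regret on $f$ is $n^{\alpha_1+o(1)}$.*

So the bound of Shekhar and Javidi can be raised from a constant to $n^{\alpha_1}$ on these functions, and no further. The algorithm attaining $\alpha_1$ is built around $f$, which leads to the second question: *what can one algorithm achieve on all ridges?*

**Main Result 2.** *Among algorithms with worst-case regret $n^{a+o(1)}$, the optimal regret over ridge functions is $n^{\alpha^*+o(1)}$. One algorithm attains it for all $m$ simultaneously. Every such algorithm has exponent at least $\alpha^*$ on some fixed ridge function.*

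The table compares the exponents for $a=a^*$, $d=20$ and $m=19$.

| $\nu$ | $a^*$ | $\alpha_{\rm pack}$ | $\alpha_1$ | $\alpha_2$ | $\alpha^*$ |
|---|---|---|---|---|---|
| $5/2$ | 0.900 | 0.860 | 0.733 | 0.625 | **0.733** |
| $9/2$ | 0.845 | 0.810 | 0.576 | 0.612 | **0.612** |

As $d\to\infty$ with $d-m$ fixed, $a^*$ and $\alpha_{\rm pack}$ tend to one, while $\alpha^*$ tends to $\max\{2/3,\nu/(2\nu-2)\}$.

### 1.2 Related Work

*Lower bounds.* The minimax lower bound for Matérn kernels is due to Scarlett et al. (2017), and Ma and Scarlett (2026) give a worst-case bound for general kernels. The closest work is Shekhar and Javidi (2022). We take from it the problem formulation and the use of small bumps to force exploration, which in turn builds on Garivier et al. (2019). The term $1/2$ in (1) is the known bound for quadratic objectives (Shamir, 2013). That optimal actions provide information for free is familiar from structured bandits (Graves and Lai, 1997; Hao et al., 2020).

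*Beyond minimax analysis.* Packing numbers of near-optimal sets govern the zooming analysis of metric bandits (Bubeck et al., 2011; Kleinberg et al., 2019) and certified Lipschitz optimization (Bachoc et al., 2021). Volumes of these sets appear in the local minimax rates of Wang et al. (2019) and the Lipschitz regret bounds of Potfer and Perchet (2026). Regret of order $\sqrt n$, up to logarithms, is known for isolated regular maxima (Bull, 2015). We know of no earlier result giving $\alpha_1$ or $\alpha_2$.

*Upper bounds.* The minimax exponent is attained by kernel methods (Valko et al., 2013; Vakili et al., 2021) and by local polynomial methods (Liu et al., 2021; see also Lee and Javidi, 2025). The instance-dependent upper bound of Shekhar and Javidi uses packings at radius $\varepsilon$ when $\nu>1$, and on ridges it does not improve on the minimax rate. Our algorithm uses the finite-difference method of Kiefer and Wolfowitz (1952) within cells, as is done in contextual convex bandits (Akhavan et al., 2024). It switches to a safe strategy when a test fails, as in Bubeck and Slivkins (2012).

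## 2 Preliminaries

### 2.1 Definitions

Throughout, $\nu>2$, $d\ge2$ and $s=\nu+d/2$. The RKHS consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^s(\mathbb R^d)$, and its norm $\|\cdot\|$ is equivalent to the Sobolev norm (Kanagawa et al., 2018). The kernel has unit variance, so $|f|\le M$ for $f\in\mathcal H(M)$. The ball $\mathcal H(M)$ is bounded in $C^{\nu'}$ for every non-integer $\nu'\le\nu$, and in particular in $C^2$. We write $\mathcal X^*(f)$ for the set of maximizers.

**Definition 1 (ridge functions).** Let $1\le m\le d-1$ and $0<c\le1/4$. The class $\mathcal G_m(c)$ consists of the $f\in\mathcal H(M)$ with the following properties.

- **(G1)** $\Delta_f(x)\ge c\,\mathrm{dist}(x,\mathcal X^*(f))^2$ for all $x\in\mathcal X$.
- **(G2)** Each $x\in\mathcal X^*(f)$ has a *chart*. This is a splitting of the coordinates as $(z,y)\in\mathbb R^m\times\mathbb R^{d-m}$, together with a closed box $Z\times Y\subset\mathcal X$ containing $B(x,c)\cap\mathcal X$. On the box, $\nabla_y^2f\preceq-cI$. For every $z\in Z$ there is $\phi(z)\in Y$, at distance at least $c$ from $\partial Y$, with $(z,\phi(z))\in\mathcal X^*(f)$.

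Two kinds of functions in $\mathcal H(M)$ satisfy the definition for some $c$.

1. The function depends on only $d-m$ of the variables, and in those it has a unique, interior, nondegenerate maximum.
2. The maximizers form a compact $m$-dimensional $C^1$ manifold without boundary inside $(0,1)^d$, and the Hessian has rank $d-m$ along it.

In the second case, take for $y$ the coordinates of a negative definite principal submatrix of the Hessian of size $d-m$. The manifold is then locally a graph over $z$, and compactness gives a common $c$.

**Definition 2 (consistency).** An algorithm is *uniformly $a$-consistent* if $\sup_{g\in\mathcal H(M)}\mathcal R_n(\mathcal A,g)\le n^{a+o(1)}$.

Up to the $o(1)$, this is the hypothesis of Main Result 1 of Shekhar and Javidi (2022).

*Notation.* We write $\chi$ for a smooth function with values in $[0,1]$ that equals one on $\{|x|\le1/2\}$ and is supported in $\{|x|<1\}$, in any dimension. The symbol $\widetilde O$ hides powers of $\log n$. We set
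$$\beta=\nu-1+\frac m2,\qquad N_\delta=\delta^{-2-m/\nu}.$$
For $\varepsilon=n^{a-1}$ we then have $N_\varepsilon^{(2\beta+m)/(4\beta+m)}=n^{\alpha_2}$.

### 2.2 Problem Statement

A query $x_t$ returns $r_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ variables. Algorithms may be randomized and may know $n$, $M$, $\nu$ and $\sigma>0$. Given $a\in[a^*,1)$, we want the smallest regret on ridge functions that is compatible with uniform $a$-consistency.

We use four standard facts.

**(F1) Norms of bumps.** Let $w\le1$. Suppose that a smooth $h$ vanishes outside a set of volume $V$, and that $|D^jh|\le Aw^{-j}$ for $0\le j\le\lceil s\rceil$. Then $\|h\|\le CA\sqrt V\,w^{-s}$. This follows by interpolation between $L^2$ and $H^{\lceil s\rceil}$.

**(F2) Change of measure.** Let $\varrho\le n$ be a stopping time, and let $X\in[0,1]$ be a function of the first $\varrho$ rounds. The divergence decomposition and Pinsker's inequality (Lattimore and Szepesvári, 2020, Chapters 14–15) give
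$$|\mathbb E_fX-\mathbb E_gX|^2\le\frac1{4\sigma^2}\,\mathbb E_f\sum_{t\le\varrho}(f-g)^2(x_t).$$

**(F3) Interpolation.** Let $\nu\notin\mathbb N$, and let $h$ be bounded in $C^\nu$ on a box with sides at least $\lceil\nu\rceil w$. Suppose its values on a grid of spacing $w$ in the box are known within $O(w^\nu)$. Then local tensor-product interpolation of degree $\lfloor\nu\rfloor$ recovers $h$ within $O(w^\nu)$ and $\nabla h$ within $O(w^{\nu-1})$ throughout the box. This holds because the interpolation reproduces Taylor polynomials.

**(F4) A baseline.** There is an algorithm $\mathcal A_0$ whose worst-case expected regret on $\mathcal H(M)$ is $W_n^0\le n^{a^*+o(1)}$. It follows from the Hölder embedding above and Liu et al. (2021).

## 3 Lower Bounds

### 3.1 Overview of the argument

An algorithm with worst-case regret $n^a$ must detect any perturbation that creates a new maximum higher by about $\varepsilon=n^{a-1}$. We perturb the ridge in three ways.

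**Raising the ridge.** A bump of height $\varepsilon$ needs width $\varepsilon^{1/\nu}$. Excluding all such bumps takes about $N_\varepsilon$ queries spread along the ridge. These queries cost nothing if they are placed exactly on it, which is why the packing formula fails.

**Tilting the ridge.** A perturbation that vanishes on the ridge and has slope $\sqrt\varepsilon$ across it also raises the maximum by about $\varepsilon$. Queries on the ridge do not see it. Any other query yields information at most of order $\varepsilon$ times its regret. A tilt needs the larger width $\varepsilon^{1/(2\nu-2)}$, and counting tilts gives $\alpha_1$.

**Bending the ridge.** We can move the ridge sideways, independently in many cells, without changing its height. An unconstrained algorithm would simply stay in one cell. A consistent algorithm must still spread $N_\varepsilon$ queries along the ridge, so it pays in every cell for not knowing the displacement. This gives $\alpha_2$.

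### 3.2 A lower bound for each smooth ridge

**Theorem 1.** *Let $f\in\mathcal G_m(c)$ satisfy $\|f\|<M$, and suppose that $\phi$ is $C^\infty$ in at least one chart. Then every uniformly $a$-consistent algorithm satisfies $\mathcal R_n(\mathcal A,f)\ge n^{\alpha_1-o(1)}$.*

The proof is in Appendix A.

### 3.3 A lower bound when the ridge is unknown

**Theorem 2.** *There is $c_0>0$ such that, for $c\le c_0$ and $1\le m\le d-1$, every uniformly $a$-consistent algorithm satisfies*
$$\sup_{f\in\mathcal G_m(c)}\mathcal R_n(\mathcal A,f)\ge n^{\alpha^*-o(1)}.$$
*Moreover, there is a fixed $f\in\mathcal G_m(c)$, depending on $\mathcal A$, with*
$$\limsup_{n\to\infty}\frac{\log\mathcal R_n(\mathcal A,f)}{\log n}\ge\alpha^*.$$

The proof is in Appendix B.

**Remark 1.** Each of the three terms in $\alpha^*$ can dominate. Direct computation shows that $\alpha_2>\alpha_1$ exactly when $2(\nu-1)(\nu-2)>m(4-\nu)$, which always holds for $\nu\ge4$. At $a=a^*$, we have $\alpha_1>1/2$ exactly when $d-m<d/\nu$.

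## 4 Instance-Dependent Upper Bound

Both lower bounds are attained.

**Theorem 3.** *Let $a\in[a^*,1)$.*

1. *There is a uniformly $a$-consistent algorithm $\mathcal A$ such that $\sup_{f\in\mathcal G_m(c)}\mathcal R_n(\mathcal A,f)\le n^{\alpha^*+o(1)}$ for every $m$ and $c$.*
2. *For each $f\in\mathcal G_m(c)$ there is a uniformly $a$-consistent algorithm $\mathcal A_f$ with $\mathcal R_n(\mathcal A_f,f)\le n^{\alpha_1+o(1)}$.*

The proof is in Appendix C. Part 2 shows that the bound $\underline{\mathcal C}_f$ cannot be extended to ordinary packing numbers. The extension already fails for a small multiple of $f(x)=-(x_d-\frac12)^2$.

**Corollary 1.** *There is an algorithm with worst-case regret $n^{a^*+o(1)}$ whose regret on every ridge function is $O(n^{\max\{2/3,\ \nu/(2\nu-2)\}})$. No smaller exponent works for all $d$.*

*Proof.* At $a=a^*$,
$$\alpha_1=\frac{\nu}{2\nu-2}\cdot\frac{2\nu-2+m}{2\nu+d}<\frac{\nu}{2\nu-2},\qquad
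\alpha_2=\frac{2\nu+m}{2\nu+d}\cdot\frac{2\nu+2m-2}{4\nu+3m-4}<\frac23.$$
Both inequalities become equalities in the limit $m=d-1\to\infty$. Apply Theorems 2 and 3. ∎

The constants in the corollary do depend on $d$.

### 4.1 Proposed Algorithm

We describe the algorithm for non-integer $\nu$ and a given $c$. Appendix C.4 removes both restrictions. We call the true objective $g$, since it need not be a ridge function. To *measure* a point at accuracy $\rho$ means to average $\lceil C\rho^{-2}\log n\rceil$ fresh observations there.

The algorithm first finds a ridge function $f_0$ close to $g$. Its *atlas* consists of one chart at each point of a maximal $c/2$-separated subset of $\mathcal X^*(f_0)$. The number of charts is bounded in terms of $c$ and $d$. In each chart, define the *crest* and the *profile* of $g$ by
$$\phi_g(z)=\arg\max_{y\in Y}g(z,y),\qquad V_g(z)=g(z,\phi_g(z)).$$

We keep two estimates of the crest. The estimate $\hat\phi$ is uniformly accurate for every $g$ near $f_0$, and it protects the worst-case guarantee. The estimate $\tilde\phi$ is much more accurate in mean square, and it makes queries along a ridge cheap.

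Below, $C_0,C_1,C_2,k$ are sufficiently large constants, and $w_*,\eta,\delta_0$ are sufficiently small ones.

**Definition 3 (`Locate`$(\delta)$).** Start from $\hat\phi=\phi_{f_0}$ and make passes at the scales $w=w_*,w_*/2,\dots$. In a pass, split $Z$ into boxes $Z'$ with sides between $\lceil\nu\rceil w$ and $2\lceil\nu\rceil w$. For each $Z'$, with center $z'$:

1. Let $Y'$ be the cube of half-side $C_0w$ around $\hat\phi(z')$.
2. Measure a grid of spacing $w$ in $Z'\times Y'$ at accuracy $w^\nu$, and interpolate.
3. For $z\in Z'$, reset $\hat\phi(z)$ to a point of $Y'$ where the estimate of $|\nabla_yg(z,\cdot)|$ is at most $C_1w^{\nu-1}$.

Stop after the first pass with $(4C_1/c)w^{\nu-1}\le\sqrt\delta$.

**Definition 4 (`Ascend`$(Q,\tau)$).** Here $Q\subset Z$ is a box or a single point. Write $\|\cdot\|_Q$ for the $L^2$ norm under the uniform distribution on $Q$. Let $(p_l)$ be an orthonormal basis of the polynomials on $Q$ of degree less than $k$. Let $\Theta$ be the convex set of polynomial maps $Q\to Y$ of degree less than $k$ that stay at distance at least $c/4$ from $\partial Y$.

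Start from any $P_1\in\Theta$. For $j=1,\dots,\lceil\tau^{-4}\rceil$, draw $z_j$ uniformly from $Q$ and query $(z_j,P_j(z_j)\pm\tau e_i)$ for $1\le i\le d-m$. Let $\hat D_j\in\mathbb R^{d-m}$ be the vector of central difference quotients, and set
$$P_{j+1}=\mathrm{Proj}_\Theta\Big(P_j+\frac4{cj}\,\hat D_j\sum_lp_l(z_j)\,p_l\Big).$$
Return the last iterate.

**Definition 5 (`Track`$(\delta)$).** Let $w=N_\delta^{-1/(4\beta+m)}$. Split $Z$ into boxes $Q$ with sides in $[w,2w]$, and run `Ascend`$(Q,w^\beta)$ on each. The outputs form a piecewise polynomial $\tilde\phi$.

**Definition 6 (`Scan`$(\delta)$).** Take a uniformly shifted grid of spacing $\delta^{1/\nu}$ in $Z$. For each grid point $z$, let $y(z)$ be the projection of $\tilde\phi(z)$ onto $\{y\in Y:|y-\hat\phi(z)|\le\sqrt\delta\}$. Measure $(z,y(z))$ at accuracy $\delta$, and interpolate in $z$ to obtain an estimate $\hat V$ of the profile.

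**Algorithm 1.** Set $\varepsilon=n^{a-1}$, $U=M$ and $L=n^a\log n+W_n^0$. Fix a finite $\eta$-net $\mathcal N\subset\bigcup_m\mathcal G_m(c)$ in the supremum norm.

1. Measure a grid of constant spacing to get an estimate $\hat g$ with uniform accuracy $\eta$. Choose $f_0\in\mathcal N$ with $\|\hat g-f_0\|_\infty\le2\eta$. Take $m$ and the atlas from $f_0$.
2. For $\delta=\delta_0,\delta_0/2,\dots$, ending with the first $\delta\le\varepsilon$, run `Locate`, `Track` and `Scan` in every chart. At the end of each stage, set $U$ to $C_2\delta$ plus the supremum of $\hat V$ over all charts.
3. In the remaining rounds, run `Ascend`$(\{z\},n^{-1/4})$ for one $z$ in one chart.

*Monitor.* Let $U_t$ be the value of $U$ in round $t$. As soon as $\sum_{i\le t}(U_i-r_i)>L$, or an instruction cannot be carried out, switch permanently to a fresh run of $\mathcal A_0$.

**Remark 2.** Steps 1 and 3 alone give regret $\widetilde O(\sqrt n)$ on $\mathcal G_m(c)$. Any excess of $\alpha^*$ over $1/2$ is therefore due to the worst-case guarantee.

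## 5 Conclusion

For Matérn kernels with $\nu>2$, the cost of a worst-case guarantee on a ridge is not given by the packing formula. It is determined by the number of possible tilts of the ridge and by the cost of following a ridge of unknown shape. We found both exponents, and they stay bounded away from one in every dimension.

Two questions remain open.

- Theorem 1 needs a smooth piece of ridge, so that a perturbation can vanish on it exactly. We do not know the optimal exponent for an individual ridge that is nowhere smooth.
- We treated quadratic decay. For decay of order $2<b<\nu$, higher derivatives across the ridge can also be perturbed, and the analogue of (1) is unknown.

## Appendix A. Proof of Theorem 1

In Appendices A and B, let $n$ be large and put
$$W_n=\max\Big\{n^a,\ \sup_{g\in\mathcal H(M)}\mathcal R_n(\mathcal A,g)\Big\},\qquad \varepsilon=\frac{16W_n}{n}=n^{a-1+o(1)}.$$

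Work in a chart where $\phi$ is smooth, and write $v=y-\phi(z)$. For some $\bar c$, we have $\frac c2|v|^2\le\Delta_f\le\bar c|v|^2$ on the chart.

**The tilts.** Let $A=2\sqrt{\bar c\,\varepsilon}$ and $w=(\Lambda A)^{1/(\nu-1)}$, with $\Lambda$ a large constant. Choose $K\asymp w^{-m}$ disjoint balls $B(z_i,w)\subset Z$, and define
$$h_i(z,y)=A\,v_1\,\chi\Big(\frac{z-z_i}w\Big)\chi\Big(\frac vw\Big),\qquad g_i=f+h_i .$$
The supports $E_i$ of the $h_i$ are disjoint and lie inside the chart. By (F1), $\|h_i\|\le CAw^{1-\nu}=C/\Lambda$. Since $\|f\|<M$, we can fix $\Lambda$ so that every $g_i$ belongs to $\mathcal H(M)$.

**Each tilt must be detected.** Consider the point with $z=z_i$ and $v=\frac{A}{2\bar c}e_1$. Since $\nu>2$, we have $A=o(w)$, so both cutoffs equal one there. Hence
$$g_i^*\ge f^*+\frac{A^2}{2\bar c}-\frac{A^2}{4\bar c}=f^*+\varepsilon .$$
Outside $E_i$ we have $g_i\le f^*$. Let $T_i$ be the number of queries in $E_i$. Then $\varepsilon\,\mathbb E_{g_i}(n-T_i)\le W_n$, so $\mathbb E_{g_i}T_i\ge15n/16$. On the other hand, $\mathbb E_fT_i\le n/16$ for all but at most 16 indices.

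**Detection costs regret.** On $E_i$,
$$h_i^2\le A^2|v|^2\le\frac{8\bar c}{c}\,\varepsilon\,\Delta_f .$$
For each of the remaining indices, (F2) with $X=T_i/n$ gives
$$\Big(\frac78\Big)^2\le\frac{2\bar c\,\varepsilon}{c\,\sigma^2}\ \mathbb E_f\sum_{t:\,x_t\in E_i}\Delta_f(x_t).$$
Summing over these indices yields
$$\mathcal R_n(\mathcal A,f)\gtrsim\frac{K-16}{\varepsilon}\asymp\varepsilon^{-1-m/(2\nu-2)}=n^{\alpha_1-o(1)}.\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 A local lower bound

Write $\mathcal X=[0,1]^m\times[0,1]^{d-m}$, and let $y_\circ$ be the center of the second factor. Let $f_\circ=-\kappa|y-y_\circ|^2$, with $\kappa>0$ chosen so that $\|f_\circ\|\le M/4$. Choose $0<\zeta\le M/4$ such that $\|f-f_\circ\|\le\zeta$ implies
$$\nabla_y^2f\preceq-\kappa I\ \text{ on }\mathcal X,\qquad \|f-f_\circ\|_\infty\le\kappa/16.\tag{2}$$

Let $\mathcal S$ be the set of smooth $f$ with $\|f-f_\circ\|<\zeta$ that equal $-\kappa|y-\phi(z)|^2$ near the graph of some smooth map $\phi:[0,1]^m\to[0,1]^{d-m}$.

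Every $f$ in the closure of $\mathcal S$ satisfies (2), has norm at most $M/2$, and has $\max_yf(z,y)=0$ for all $z$. By (2), the maximizing $y$ is within $1/4$ of $y_\circ$. So the closure lies in $\mathcal G_m(c_0)$ for $c_0=\min\{\kappa/2,1/4\}$, with the whole cube as a chart.

**Proposition 1.** *For every $f_0\in\mathcal S$ there are $f_n\in\mathcal S$ with $\|f_n-f_0\|\to0$ and $\mathcal R_n(\mathcal A,f_n)\ge n^{\alpha^*-o(1)}$.*

*Proof.* If $\alpha^*=\alpha_1$, take $f_n=f_0$ and apply Theorem 1. We next obtain the exponent $\alpha_2$, and then the exponent $1/2$.

**Step 1: bent ridges.** Write $N=N_\varepsilon$. Since $a\ge a^*$ and $m<d$, we have $N=o(n)$. Set
$$\frac1w=\Big\lfloor\Big(\frac N{\log^5n}\Big)^{\frac1{4\beta+m}}\Big\rfloor,\qquad
\tau=\frac{w^\beta}{\log n},\qquad
B=\frac{\sigma^2}{16\kappa\tau^2},\qquad
T=\Big\lceil\frac B{\kappa\tau^2}\Big\rceil .$$
Then $\tau=o(w)$ and
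$$T\asymp w^{-4\beta}\log^4n=o(Nw^m).\tag{3}$$

Split $[0,1]^m$ into $w^{-m}$ cubes $Z_i$ of side $w$, with centers $z_i$. The function $\psi_i(z)=\chi(2(z-z_i)/w)$ is supported in $Z_i$ and equals one on $Z_i'=B(z_i,w/4)$.

Let $\phi_0$ be the ridge of $f_0$, and put $v=y-\phi_0(z)$. For a vector $\theta$ of signs, put $u_\theta=\sum_i\theta_i\psi_i$ and define
$$f_\theta=-\kappa\,\big|v-\tau u_\theta(z)\chi(v/w)e_1\big|^2\quad\text{if }|v|\le w,\qquad f_\theta=f_0\quad\text{otherwise}.$$

The difference $f_\theta-f_0$ is smooth and supported on a set of volume $O(w^{d-m})$. Its derivatives of order $j$ are $O(\tau w^{1-j})$. By (F1),
$$\|f_\theta-f_0\|\le C\tau w^{1+(d-m)/2-s}=C\tau w^{-\beta}\to0.$$
Thus $f_\theta\in\mathcal S$, with ridge $\phi_\theta=\phi_0+\tau u_\theta e_1$. We write $\mathbb P_\theta$ and $\Delta_\theta$ for its law and its gap function.

**Step 2: every cell is queried often.** We claim that, for all $\theta$ and $i$,
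$$\mathbb P_\theta(F_i)\le\tfrac14,\qquad F_i=\{\text{fewer than }T\text{ queries have }z\in Z_i'\}.\tag{4}$$

Let $w_0=\Lambda\varepsilon^{1/\nu}\asymp N^{-1/(2\nu+m)}$. By (F1), the bump $\varepsilon\chi(\cdot/w_0)$ has norm at most $M/2$ when $\Lambda$ is a large constant. Since $4\beta>2\nu$, we have $w_0=o(w)$. We can therefore center $J\asymp(w/w_0)^m$ copies of the bump on the ridge of $f_\theta$, with disjoint supports lying over $Z_i'$.

Stop at the $T$-th query over $Z_i'$, or at round $n$ if there is none. The stopped history determines $F_i$. Under $\mathbb P_\theta$, one of the supports receives at most $T/J$ queries in expectation up to the stopping time. Let $g\in\mathcal H(M)$ be $f_\theta$ plus that bump. By (F2) and (3),
$$|\mathbb P_\theta(F_i)-\mathbb P_g(F_i)|^2\le\frac{\varepsilon^2T}{4\sigma^2J}\asymp\frac T{Nw^m}\to0.$$
On $F_i$, the regret for $g$ is at least $\varepsilon(n-T)\ge8W_n$. Hence $\mathbb P_g(F_i)\le1/8$, and (4) follows.

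**Step 3: these queries are costly.** Let $\theta$ and $\theta'$ differ only in coordinate $i$. The two functions agree unless $z\in Z_i$. The triangle inequality gives $|\sqrt{\Delta_\theta}-\sqrt{\Delta_{\theta'}}|\le2\sqrt\kappa\,\tau$. Since both functions have maximum zero, it follows that
$$(f_\theta-f_{\theta'})^2\le8\kappa\tau^2(\Delta_\theta+\Delta_{\theta'})\,\mathbf 1\{z\in Z_i\}.\tag{5}$$
Over $Z_i'$ the two ridges are $2\tau$ apart, so strong concavity gives
$$\Delta_\theta+\Delta_{\theta'}\ge\kappa\tau^2\qquad\text{when }z\in Z_i'.\tag{6}$$

Let $R_t$ and $R_t'$ be the sums of $\Delta_\theta$ and $\Delta_{\theta'}$ over those of the first $t$ queries that have $z\in Z_i$. Let $\varrho$ be the first time that $R_t+R_t'\ge B$, or $n$ if there is none. Then $R_\varrho+R'_\varrho\le B+4M$.

By (F2) and (5), the squared total variation distance between the two stopped laws is at most
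$$\frac{2\kappa\tau^2(B+4M)}{\sigma^2}=\frac18+o(1)\le\frac14 .$$
By (4) and (6), $\mathbb P_\theta(R_\varrho+R'_\varrho\ge B)\ge3/4$. Therefore
$$\mathbb P_\theta(R_\varrho\ge B/2)+\mathbb P_{\theta'}(R'_\varrho\ge B/2)\ge\tfrac34-\tfrac12=\tfrac14,$$
and so $\mathbb E_\theta R_n+\mathbb E_{\theta'}R'_n\ge B/8$.

Average over $\theta$ and sum over the cells, as in Assouad's method. For some $\theta$,
$$\mathcal R_n(\mathcal A,f_\theta)\ge\frac{w^{-m}B}{16}\gtrsim w^{-m-2\beta}=n^{\alpha_2-o(1)}.$$

**Step 4: the exponent $1/2$.** Use the same construction with one cell $Z_1=Z_1'=[0,1]^m$, with $\psi_1\equiv1$, and with $w$ a small constant. Take $\tau=\Lambda n^{-1/4}$, with $\Lambda$ large enough that $T\le n$. Then $\|f_\theta-f_0\|=O(\tau)$, and (4) holds trivially. Step 3 gives regret at least $B/16\asymp\sqrt n$. ∎

### B.2 Concluding Theorem 2 from Proposition 1

The bound on the supremum follows by taking $f_0=f_\circ$.

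For the second claim, (F2) shows that $f\mapsto\mathcal R_n(\mathcal A,f)$ is continuous in the RKHS norm for each fixed $n$. Applying Proposition 1 repeatedly, we obtain horizons $n_1<n_2<\cdots$ and nested closed balls with centers in $\mathcal S$ and radii tending to zero, such that
$$\mathcal R_{n_j}(\mathcal A,f)>n_j^{\alpha^*-1/j}\quad\text{for all }f\text{ in the }j\text{-th ball}.$$
The common point of these balls lies in the closure of $\mathcal S$, and hence in $\mathcal G_m(c_0)$. ∎

## Appendix C. Proof of Theorem 3

Until the last paragraph, $\nu\notin\mathbb N$ and $c$ is fixed. Constants depend only on $c$, $d$, $M$, $\sigma$ and the kernel.

### C.1 Stability of the atlas

**Lemma 1.** *Let $\eta$ be small, $f_0\in\mathcal G_m(c)$, $g\in\mathcal H(M)$ and $\|g-f_0\|_\infty\le3\eta$. The following hold for the atlas of $f_0$.*

1. *In each chart, $\nabla_y^2g\preceq-\frac c2I$ and $|\phi_g-\phi_{f_0}|\le\sqrt{12\eta/c}\le c/2$. Moreover, $\|\phi_g\|_{C^{\nu-1}}+\|V_g\|_{C^\nu}\le C$, with $C$ independent of $\eta$.*
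2. *Every maximizer of $g$ lies in a chart.*
3. *If $g\in\mathcal G_{m'}(c)$, then $m'=m$ and $V_g\equiv g^*$ in every chart.*

*Proof.* (1) Interpolation between $C^0$ and $C^\nu$ gives $\|g-f_0\|_{C^2}\le C\eta^{1-2/\nu}$, and hence the Hessian bound. The point $(z,\phi_g(z))$ has gap at most $6\eta$ for $f_0$, so strong concavity gives the distance bound.

In particular, $\phi_g(z)$ is interior to $Y$ and solves $\nabla_yg=0$. Since $\nabla_yg\in C^{\nu-1}$ and $\nu-1>1$, the implicit function theorem bounds $\phi_g$ in $C^{\nu-1}$. Then $\nabla V_g(z)=\nabla_zg(z,\phi_g(z))$ is also bounded in $C^{\nu-1}$.

(2) A maximizer of $g$ has gap at most $6\eta$ for $f_0$. By (G1), its distance from $\mathcal X^*(f_0)$ is less than $c/2$. Its distance from some point of the separated set is therefore less than $c$.

(3) Let $z_0$ be the center of $Z$. The point $(z_0,\phi_{f_0}(z_0))$ is at distance at least $c/2$ from the boundary of the chart, and has gap at most $6\eta$ for $g$. By (G1) for $g$, the interior of the chart contains a maximizer of $g$.

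Near any such maximizer, $\mathcal X^*(g)$ is an $m'$-dimensional $C^1$ manifold, by (G2) for $g$. It lies in the graph of $\phi_g$, so $m'\le m$. Exchanging $g$ and $f_0$ gives $m'=m$. Hence the maximizers in the interior of the chart form a relatively open subset of that graph. The set $\{z\in\operatorname{int}Z:V_g(z)=g^*\}$ is thus nonempty, open and relatively closed, so it is all of $\operatorname{int}Z$. ∎

### C.2 The crest is smoother on average

On a cell of side $w$, the crest is within $O(w^{\nu-1})$ of a polynomial. The next lemma gives the same bound for the $\ell^2$ sum of the errors over all cells. This accounts for the term $m/2$ in $\beta$.

**Lemma 2.** *In the setting of Lemma 1, let $k$ be a large constant and let $w$ be small. Split $Z$ into boxes $Q$ with sides in $[w,2w]$. There are polynomial maps $P_Q$ of degree less than $k$ with*
$$\sum_Q\sup_Q|\phi_g-P_Q|^2\le Cw^{2\nu-2}.$$

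*Proof.* Extend $g$ to $\mathbb R^d$ with bounded $H^s$ norm. Let $g_w$ be obtained by multiplying the Fourier transform of $g$ by $\chi(w\omega)$, with $\chi$ even. Put $G=\nabla_yg$, $G_w=\nabla_yg_w$ and $q=s-1>d/2$.

Fix $0<\gamma<\min\{1,\nu-2\}$. Since $g$ is bounded in $C^{2+\gamma}$,
$$\|g_w-g\|_{C^2}\le Cw^\gamma,\qquad w^{j-1}\|D^jG_w\|_\infty\le C_jw^\gamma\quad(j\ge2).\tag{7}$$

The Sobolev embedding, summed over the cubes $I$ of a grid of spacing $w$ in $\mathbb R^d$, states that
$$\sum_I\sup_I|u|^2\le Cw^{-d}\int(1+|w\omega|^2)^q\,|\hat u(\omega)|^2\,d\omega .$$
Apply it to $u=G-G_w$ and to $u=w^jD^jG_w$ with $q\le j\le k$. In both cases the integrand is at most $C|w\omega|^{2q}|\hat G(\omega)|^2$. The right side is then at most $Cw^{2q-d}=Cw^{2\nu-2}$. Each cube $I$ lies over a bounded number of the boxes $Q$. So, for these $u$ and any map $\varphi:Z\to Y$,
$$\sum_Q\sup_{z\in Q}|u(z,\varphi(z))|^2\le Cw^{2\nu-2}.\tag{8}$$

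By (7), $g_w$ is strongly concave in $y$ on the chart, and it has a smooth interior crest $\phi_w$. Since $G(z,\phi_g(z))=0$, strong concavity gives
$$|\phi_w(z)-\phi_g(z)|\le C\,|(G_w-G)(z,\phi_g(z))|.$$
By (8), it is enough to approximate $\phi_w$. Let $P_Q$ be its Taylor polynomial of degree $k-1$ at the center of $Q$. The error is at most $Cw^k\sup_Q|D^k\phi_w|$.

Implicit differentiation expresses $D\phi_w$ as a smooth function of $DG_w$, evaluated on the crest. Each further differentiation either creates a factor $D^2G_w$ or raises the order of an existing factor by one. The coefficients remain smooth bounded functions of $DG_w$. Hence $w^k|D^k\phi_w|$ is bounded by a finite sum of terms
$$Cw\prod_{l=1}^p w^{j_l-1}\,\big|D^{j_l}G_w(z,\phi_w(z))\big|,\qquad j_l\ge2,\quad\sum_l(j_l-1)=k-1 .$$
There are two cases.

- If some $j_l\ge q$, bound the other factors by (7). The term is at most $Cw^{j_l}|D^{j_l}G_w|$, and (8) applies.
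- Otherwise $p\ge(k-1)/q$. By (7), the term is at most $Cw^{1+\gamma(k-1)/q}$, which is at most $Cw^\beta$ when $k$ is large. Its square, summed over $O(w^{-m})$ boxes, is $O(w^{2\nu-2})$. ∎

### C.3 The subroutines

Let $\mathcal E$ be the event that all measurements meet their stated accuracy and that $|\sum_{i\le t}\xi_i|\le C\sqrt{n\log n}$ for all $t\le n$. Gaussian tail bounds and a union bound give $\mathbb P(\mathcal E^c)=O(1/n)$. Thus $\mathcal E^c$ contributes $O(1)$ to the expected regret.

Step 1 of Algorithm 1 uses $O(\log n)$ queries. On $\mathcal E$, any $f_0$ that it selects satisfies the hypothesis of Lemma 1, and it does select one if $g$ is a ridge function. The next three lemmas assume that such an $f_0$ has been selected.

**Lemma 3.** *`Locate`$(\delta)$ uses $\widetilde O(N_\delta)$ queries. On $\mathcal E$, it returns $\hat\phi$ with $\|\hat\phi-\phi_g\|_\infty\le\sqrt\delta$. If $g\in\mathcal G_m(c)$, its regret on $\mathcal E$ is $\widetilde O(\delta^{-1-m/(2\nu-2)})$.*

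*Proof.* Suppose that a pass begins with $\|\hat\phi-\phi_g\|_\infty\le w$. Since $\phi_g$ is Lipschitz, $Y'$ contains $\phi_g(Z')$ when $C_0$ is large. Also $Y'\subset Y$ when $w_*$ is small.

By (F3), we can choose $C_1$ so that the gradient is estimated within $C_1w^{\nu-1}$. Then $\phi_g(z)$ is an admissible choice for $\hat\phi(z)$. Every admissible choice has $|\nabla_yg|\le2C_1w^{\nu-1}$, so it lies within $(4C_1/c)w^{\nu-1}$ of $\phi_g(z)$.

Because $\nu>2$, this error is at most $w/2$ when $w_*$ is small. The induction therefore continues. It starts if we choose $\eta$ with $\sqrt{12\eta/c}\le w_*$.

A pass uses $\widetilde O(w^{-2\nu-m})$ queries, all within $O(w)$ of the crest. For a ridge function, each costs $O(w^2)$ by Lemma 1(3). The last pass has $w\asymp\delta^{1/(2\nu-2)}\ge\delta^{1/\nu}$, which gives both bounds. ∎

**Lemma 4.** *`Track`$(\delta)$ uses $O(N_\delta)$ queries. Let $\tau=N_\delta^{-\beta/(4\beta+m)}$ and $g\in\mathcal G_m(c)$. Then the expected regret of `Track`$(\delta)$ is $\widetilde O(N_\delta\tau^2)$, and*
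$$\mathbb E\int_Z|\tilde\phi-\phi_g|^2\le C\tau^2 .$$
*For such $g$, Step 3 of Algorithm 1 has expected regret $\widetilde O(\sqrt n)$.*

*Proof.* Consider `Ascend`$(Q,\tau)$. Let $F(P)$ be the average of $\Delta_g(z,P(z))$ over $Q$. This function is $\frac c2$-strongly convex on $\Theta$, and it is comparable to $\|P-\phi_g\|_Q^2$. Let $P^*$ be its minimizer, and put
$$e_Q=\|P^*-\phi_g\|_Q,\qquad D_j=\mathbb E\|P_j-P^*\|_Q^2 .$$

The basis polynomials and the Hessian of $g$ are bounded. So, given the past, $\hat D_j\sum_lp_l(z_j)p_l$ estimates $-\nabla F(P_j)$ with bias $O(\tau)$ and second moment $O(\tau^{-2})$. Projection onto $\Theta$ does not increase distances, and $\langle\nabla F(P),P-P^*\rangle\ge\frac c2\|P-P^*\|_Q^2$ on $\Theta$. Therefore
$$D_{j+1}\le\Big(1-\frac4j\Big)D_j+\frac{C\tau\sqrt{D_j}}j+\frac C{j^2\tau^2}
\le\Big(1-\frac2j\Big)D_j+\frac{C'}{j^2\tau^2}.$$
The second inequality uses Young's inequality and $j\le\lceil\tau^{-4}\rceil$. Since $\Theta$ is bounded, induction gives $D_j\le C/(j\tau^2)$.

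Iteration $j$ has expected regret at most $C(\tau^2+D_j+e_Q^2)$. So the call has expected regret
$$O\big(\tau^{-2}\log n+\tau^{-4}e_Q^2\big),\tag{9}$$
and its output has expected squared error $O(\tau^2+e_Q^2)$ in $\|\cdot\|_Q$.

In `Track` there are $O(w^{-m})$ boxes, and $w^{-m}\tau^{-4}=N_\delta$. The polynomials of Lemma 2 are uniformly close to $\phi_g$, so they belong to $\Theta$. Comparing $F(P^*)$ with $F(P_Q)$ gives
$$\sum_Qe_Q^2\le Cw^{2\nu-2}=Cw^{-m}\tau^2 .$$
Summing over the boxes proves the claims about `Track`. In Step 3, $Q$ is a point, $e_Q=0$ and $\tau=n^{-1/4}$, so (9) is $\widetilde O(\sqrt n)$. ∎

**Lemma 5.** *`Scan`$(\delta)$ uses $\widetilde O(N_\delta)$ queries. On $\mathcal E$, the stage ends with $g^*\le U\le g^*+2C_2\delta$. If $g\in\mathcal G_m(c)$, its expected regret on $\mathcal E$ is $\widetilde O(N_\delta)\cdot\mathbb E\int_Z|\tilde\phi-\phi_g|^2$.*

*Proof.* By Lemma 3, $|y(z)-\phi_g(z)|\le2\sqrt\delta$, whatever $\tilde\phi$ is. Each measurement is therefore within $O(\delta)$ of $V_g(z)$. By Lemma 1(1) and (F3), $\|\hat V-V_g\|_\infty\le C_2\delta$. Lemma 1(2) now gives the bounds on $U$.

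The convex set onto which $\tilde\phi(z)$ is projected contains $\phi_g(z)$. For a ridge function, a query at $(z,y(z))$ thus costs at most $C|\tilde\phi(z)-\phi_g(z)|^2$. Averaging over the random shift turns the sum over the grid into $\delta^{-m/\nu}$ times the integral over $Z$. ∎

### C.4 Concluding Theorem 3

Here $\varepsilon=n^{a-1}$, as in Algorithm 1. Since $a\ge a^*$ and $m<d$,
$$N_\varepsilon\le n^{(2\nu+m)/(2\nu+d)}\le n^{1-b}\quad\text{for a constant }b>0.\tag{10}$$
Steps 1 and 2 therefore use $o(n)$ queries.

**Worst-case regret.** On $\mathcal E$, we have $U_t\ge g^*$ until the switch, for every $g\in\mathcal H(M)$. The regret up to the switch, or up to round $n$ if there is none, is thus at most $L+O(\sqrt{n\log n})$. The baseline adds at most $W_n^0$ in expectation. As $a\ge a^*>1/2$, the total is $n^{a+o(1)}$.

**Regret on ridge functions.** Let $g\in\mathcal G_m(c)$, and let $R$ be the realized regret of the run in which the threshold test is ignored. Summing Lemmas 3–5 over charts and stages gives
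$$\mathbb ER=\widetilde O\Big(\sqrt n+\varepsilon^{-1-\frac m{2\nu-2}}+N_\varepsilon^{\frac{2\beta+m}{4\beta+m}}\Big)=\widetilde O(n^{\alpha^*}).\tag{11}$$

On $\mathcal E$, every instruction can be carried out. By Lemma 5 and (10),
$$\sum_{t\le n}(U_t-g^*)\le\widetilde O\Big(\sum_\delta\delta N_\delta\Big)+O(n\varepsilon)=O(n^a).$$
So, on $\mathcal E$ and for large $n$, the threshold can be crossed only if $R\ge L/2$. By Markov's inequality and $L\ge W_n^0$,
$$\mathcal R_n(\mathcal A,g)\le\mathbb ER+\frac{2\,\mathbb ER}{L}\,W_n^0+O(1)\le3\,\mathbb ER+O(1).$$
This proves part 1 for a given $c$.

**The algorithm $\mathcal A_f$.** Take $\mathcal N=\{f\}$. Replace `Track` by the assignment $\tilde\phi=\phi_f$, and in Step 3 query a fixed maximizer of $f$. The worst-case argument used neither the accuracy of $\tilde\phi$ nor the form of Step 3, so it is unchanged. When $g=f$, `Scan` and Step 3 incur no regret on $\mathcal E$. Only the middle term of (11) remains, which proves part 2.

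**Integer $\nu$ and unknown $c$.** If $\nu$ is an integer, keep $\mathcal A_0$, $\varepsilon$ and $L$, and run the other steps with a non-integer $\nu'\in(2,\nu)$. Lemmas 1–5 hold with $\nu'$ in place of $\nu$, because $\mathcal H(M)$ is bounded in $H^{\nu'+d/2}$. For $\nu'$ close to $\nu$, the bound $N_\varepsilon\le n^{1-b}$ persists with a smaller $b$, and the exponents in (11) are arbitrarily close to those in (1).

For each $j\ge4$ we thus have an algorithm $\mathcal A_j$ and a horizon $n_j$ with the following property. For $n\ge n_j$, its worst-case regret is at most $n^{a+1/j}$, and its regret on $\mathcal G_m(1/j)$ is at most $n^{\alpha^*+1/j}$ for every $m$. Take the $n_j$ increasing, and use $\mathcal A_j$ when $n_j\le n<n_{j+1}$. The classes $\mathcal G_m(c)$ grow as $c$ decreases, so this single algorithm satisfies part 1 for all $m$ and $c$. The same choice of $\nu'$ along a sequence gives part 2 for integer $\nu$. ∎
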